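# Online Second Price Auction When Bidders Change One at a Time: A Switch Costs the Square Root of a Market Share

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who runs $T$ second price auctions among $n$ independent bidders, announces one reserve price per round, and sees only the bids that meet it. When the value distributions switch $S$ times, the optimal non-stationary regret is known to be $\tilde\Theta(\sqrt{ST})$. This bound charges as much for a change of one small bidder as for a change of the whole market. We give a polynomial-time algorithm for which a switch by a bidder with market share $w$ counts as only $\sqrt w$ of a switch. The algorithm knows neither the shares nor who switches, when, or how often. When all shares are $O(1/n)$, we show that the minimax regret is
$$\tilde\Theta\Big(\sqrt T+\min\big\{n^{-1/4}\sqrt{ST},\ (S/n)^{1/3}T^{2/3}\big\}\Big).$$
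We also prove that the factor $n^{-1/4}$ is unavailable to every algorithm that ignores who placed each bid. Thus bidder identities, which are not needed to learn a common reserve price, give a polynomial advantage in tracking one.

## 1 Introduction

An advertising exchange sells a stream of similar impressions to the same advertisers. A common format is the second price auction with a reserve price. The seller announces the reserve, the bidders whose values meet it report them, and the winner pays the larger of the reserve and the second-highest bid. The seller must learn a good reserve from these reports, and must keep adjusting it as the value distributions change.

Zhao and Chen [19] formulated this problem and reduced it to a bandit problem whose arms are reserve prices. They proved the regret bound $\tilde O(\min\{\sqrt{\mathcal ST},\bar{\mathcal V}^{1/3}T^{2/3}\})$, together with matching lower bounds. Here $\mathcal S$ is the number of stationary segments of the joint value distribution, and $\bar{\mathcal V}\ge1$ is its total variation over time.

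The number of bidders does not appear in these bounds. In a large market, however, advertisers revise their campaigns separately, and each revision ends a stationary segment. Moreover, the seller sees who placed each bid, and the reduction discards this information. This suggests a question: *what does it cost when a single bidder changes, and does it help to know who bid what?*

In this paper, we answer the question for independent bidders with arbitrary distributions on $[0,1]$. We define a bidder's market share as her largest fraction of the demand at any price (Section 2). Our algorithm has regret $\tilde O(\sqrt{(1+\mathcal W)T})$, where $\mathcal W$ is the sum, over all switches, of the square root of the switching bidder's share (Section 3). It also has a variation bound, and it retains the bound $\tilde O(\sqrt{\mathcal ST})$.

We then prove lower bounds (Section 5). Call an algorithm *anonymous* if it uses only the unordered bids of each round. With shares $O(1/n)$ and $S\le T$ individual switches, the results are as follows.

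| Algorithms | Minimax regret |
|---|---|
| Anonymous | $\Omega\big(\sqrt T+\min\{\sqrt{ST},\ (S/n)^{1/3}T^{2/3}\}\big)$ |
| Unrestricted | $\tilde\Theta\big(\sqrt T+\min\{n^{-1/4}\sqrt{ST},\ (S/n)^{1/3}T^{2/3}\}\big)$ |

In particular, the first $\sqrt n$ switches are free, up to logarithmic factors. For $n=T^{2/5}$ and $S=T^{1/5}$, our regret is $\tilde O(\sqrt T)$, while every anonymous algorithm has worst-case regret $\Omega(T^{3/5})$, even if it sees the values below the reserve.

Section 4 outlines the analysis, and the appendix contains the complete proofs.

### 1.1 Related Work

**Online auction:** Reserve prices are learned against a fixed benchmark in [3, 4, 20]. The closest work to ours is [19]. We use its protocol and its regret. It allows correlated values, whereas we assume independence. Other non-stationary models concern monopoly prices [8], contextual pricing [13] and first price bidding [12]. Lykouris, Syrgkanis and Tardos [15] let players be replaced individually, and study the welfare achieved by learning players.

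**Non-stationary bandits:** Adapting to an unknown number of changes by random exploration at many time scales is due to Auer, Gajane and Ortner [2], and was developed in [5, 16]. Wei and Luo [17] schedule random copies of a base algorithm, and Zhang [18] accumulates local witnesses of regret. Our outer algorithm borrows these ideas. It needs its own analysis, because our base algorithm runs on intervals where the revenue curve moves far more than [17] permits. Any bandit or experts algorithm that sees only the revenues of reserve prices is anonymous, so our lower bound for anonymous algorithms applies to it.

**Adaptive estimation:** Collier, Comminges and Tsybakov [7] determine the minimax rate for estimating the sum of a sparse vector in $\mathbb R^n$, which has an elbow at sparsity $\sqrt n$. This is the static phenomenon behind our exponent, and our lower bound adapts the mixture argument used there. Tracking one piecewise constant signal is studied in [11], and detecting a change among many streams in [6]. We choose windows by Lepski's method [14], and we choose prices by a one-sided form of inverse gap weighting [1, 9].

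## 2 Preliminary and Model

**Definition 1 (Auction).** There are $n\ge2$ bidders and $T\ge2$ rounds. Distributions $\mathcal D_{i,t}$ on $[0,1]$ are fixed before play and are unknown to the seller. The values $v_i^{(t)}\sim\mathcal D_{i,t}$ are independent over bidders and rounds. In round $t$, the seller announces $r_t$ and observes the pairs $(i,v_i^{(t)})$ with $v_i^{(t)}\ge r_t$. If there is such a pair, she earns the larger of $r_t$ and the second-highest value. Otherwise she earns nothing.

As in [19], the bidders are truthful.

**Definition 2 (Non-stationary regret).** Let $R_t(r)$ be the expected revenue of reserve $r$ in round $t$, and let $g_t(r)=\sup_{r'}R_t(r')-R_t(r)$. The regret is $\mathrm{Reg}=\mathbb E\sum_{t=1}^Tg_t(r_t)$.

Write $q_{i,t}(x)=\Pr\{v_i^{(t)}\ge x\}$ and $Q_t(x)=\max\{1,\sum_iq_{i,t}(x)\}$. Thus $Q_t(x)$ is the larger of the supply and the expected demand at price $x$.

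**Definition 3 (Market share).** The share of bidder $i$ in round $t$ is
$$w_{i,t}=\sup_{0<x\le1}\frac{q_{i,t}(x)}{Q_t(x)}.$$

Identically distributed bidders have shares at most $1/n$. If the functions $q_{i,t}$ are within a factor $c$ of each other, the shares are at most $c/n$. In every market, the shares sum to at most $1+\ln n$ (Appendix B).

A *switch* is a pair $(i,t)$ with $\mathcal D_{i,t}\ne\mathcal D_{i,t-1}$. Its *weight* and its *size* are
$$\omega_{i,t}=\max\{w_{i,t-1},w_{i,t}\},\qquad u_{i,t}=\sup_{0<x\le 1}\frac{|q_{i,t}(x)-q_{i,t-1}(x)|}{\max\{Q_{t-1}(x),Q_t(x)\}}\le\omega_{i,t}.$$
Both are set to zero if $(i,t)$ is not a switch. Let $S$ be the number of switches, and let
$$\mathcal W=\sum_{i,t}\sqrt{\omega_{i,t}},\qquad \mathcal U=\sum_{i,t}u_{i,t}.$$
Several bidders may switch in the same round. If they switch one at a time, the measures of [19] satisfy $\mathcal S=S+1$ and $\bar{\mathcal V}\ge\mathcal U$.

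**Definition 4 (Calm interval).** For $J=[s,s']$, let $W_i(J)=\sum_{t=s+1}^{s'}\omega_{i,t}$ and $U_i(J)=\sum_{t=s+1}^{s'}u_{i,t}$. The interval $J$ is *calm* if
$$\sum_{i=1}^n\min\Big\{\sqrt{W_i(J)},\ \sqrt{|J|}\,U_i(J)\Big\}\le\frac12.$$
Let $M$ be the smallest number of calm intervals that partition $[1,T]$.

Stationary intervals are calm, and so are subintervals of calm intervals. With shares $O(1/n)$, a calm interval can contain $\Omega(\sqrt n)$ arbitrary switches.

Throughout, $\iota=\lceil C_0\ln(nT)\rceil$ and $\theta=C_1\iota^5$, where $C_0$ and $C_1$ are sufficiently large absolute constants. The letter $C$ denotes absolute constants that do not depend on $C_0$ or $C_1$. The notation $\tilde O$ hides powers of $\ln(nT)$.

## 3 Algorithm

Our algorithm has two layers. The inner layer, Track, has regret $\tilde O(\sqrt L)$ on a calm interval of length $L$. The outer layer, Audit, removes the need to know where the calm intervals are.

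We first fix the notation for Track. Its horizon $L$ is a power of two. Let $K$ be the smallest power of two with $K\ge\sqrt L$, let $\varepsilon=1/K$, and let $\mathcal X=\{\varepsilon,2\varepsilon,\dots,1\}$.

The *bins* are $[\varepsilon,1+\varepsilon)$ and the intervals obtained from it by repeated halving, down to length $\varepsilon$. Bins of the same length form a *level*, and $x_I$ is the left endpoint of bin $I$. For $x\in\mathcal X$, the interval $[x,1+\varepsilon)$ is the disjoint union of a set $\mathcal I(x)$ of bins, at most one from each level. Bin $I$ is *observed* in round $t$ if $r_t\le x_I$. In that case, the seller learns which bidders have values in $I$.

For $q\in[0,1]^n$, let $\Phi_j(q)$ be the probability that at least $j$ of $n$ independent events with probabilities $q_1,\dots,q_n$ occur. With $q_t(x)=(q_{i,t}(x))_i$, we have
$$R_t(x)=x\,\Phi_1(q_t(x))+\int_x^1\Phi_2(q_t(y))\,dy.$$
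The grid version of this formula is
$$\tilde R_t(x)=x\,\Phi_1(q_t(x))+\varepsilon\sum_{y\in\mathcal X,\ y>x}\Phi_2(q_t(y)).\tag{1}$$
On $\mathbb R^n$, we use the norm $\|z\|=|\sum_iz_i|+\max_i|z_i|$.

> **Algorithm 1: Track$(L)$**
>
> Propose the reserve $\varepsilon$ in the first $K$ rounds. In each later round $t$:
>
> **Step 1. Choose a window for each bidder and bin.** Let $N_t(I)$ be the number of earlier rounds in which $I$ was observed. Let $Y_m$ be the fraction of the last $m$ of these rounds in which bidder $i$ had her value in $I$. Take the largest $\hat m\le N_t(I)$ such that
> $$\big|\sqrt{Y_{\hat m}}-\sqrt{Y_m}\big|\le3\sqrt{\iota/m}\quad\text{for all }m\le\hat m,$$
> and set $\hat p_{i,t}(I)=Y_{\hat m}$.
>
> **Step 2. Estimate the revenue curve.** For $x\in\mathcal X$, let $\hat q_t(x)$ be a point of $[0,1]^n$ nearest in $\|\cdot\|$ to the vector $\sum_{I\in\mathcal I(x)}\hat p_t(I)$. Define $\hat R_t$ by substituting $\hat q_t$ in (1). Let $\Delta_t(x)=\max_y\hat R_t(y)-\hat R_t(x)$.
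>
> **Step 3. Choose a reserve.** Draw $\zeta_t$ uniformly from $(0,1]$. Propose the lowest $r_t\in\mathcal X$ with $\Delta_t(r_t)\le\varepsilon/\zeta_t$.

> **Algorithm 2: Audit**
>
> Perform runs $k=1,2,\dots$ until round $T$. In run $k$:
>
> **Step 1. Schedule copies.** Let $L_k$ be the power of two in $[2T/k,4T/k)$. The *blocks* are the interval of the next $L_k$ rounds, called the root, and its dyadic subintervals. Make each block $B$ *active* independently with probability $\sqrt{|B|/L_k}$. An active block runs a fresh copy of Track$(|B|)$, which is live during $B$ unless it is stopped.
>
> **Step 2. Play.** In each round, announce the lowest reserve proposed by a live copy. Give each live copy only the bids that meet its own proposal. Record its *virtual revenue*, which is what its proposal would have earned.
>
> **Step 3. Compare copies.** After each round, consider every pair $P\subsetneq B$ of blocks that were live in this round, where $P$ ends in this round. Give $B$ a *strike* if, over the rounds of $P$, the virtual revenue of $P$ exceeds that of $B$ by more than $2\theta\sqrt{|P|}$.
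>
> **Step 4. Stop copies.** After each round, stop every copy with at least $5\iota$ strikes. When the root is stopped or completed, end the run and all its copies.

Step 2 of Audit is possible because the lowest reserve reveals everything a higher reserve would reveal. The nearest point in Track is found by a linear program, so the running time is polynomial in $n$ and $T$.

A simple example shows where the gain comes from. Suppose each bidder meets a given price with probability about $1/n$. After $N$ rounds, the total demand is known to within about $1/\sqrt N$, and each individual demand to within about $1/\sqrt{nN}$. Now let one bidder change. If the change shows in her own record, Track shortens her window and keeps everyone else's data. If it does not show, it biases the total by only about $1/\sqrt{nN}$. So it takes about $\sqrt n$ switches for the bias to reach the level of the noise.

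**Theorem 1 (Share-weighted regret).** *With probability at least $1-1/T$, Audit satisfies $\sum_tg_t(r_t)=\tilde O(\sqrt{MT})$. Consequently,*
$$\mathrm{Reg}=\tilde O\Big(\sqrt T+\min\big\{\sqrt{\mathcal ST},\ \sqrt{\mathcal WT},\ \mathcal U^{1/3}T^{2/3}\big\}\Big).$$

**Theorem 2 (Regret with many bidders).** *Suppose one of the following holds.*

*(a) There are at most $S$ switches, and all shares are $O(1/n)$.*

*(b) There are $S$ fixed pairs $(i,t)$ at which bidder $i$ receives a new distribution. All initial and new distributions are drawn independently from one arbitrary, unknown population.*

*Then Audit satisfies*
$$\mathrm{Reg}=\tilde O\Big(\sqrt T+\min\big\{n^{-1/4}\sqrt{ST},\ (S/n)^{1/3}T^{2/3}\big\}\Big).$$

In case (b), the expectation includes the draws from the population, and the market may contain dominant bidders.

## 4 Proof Sketch for the Regret Analysis

### 4.1 Proof Sketch of Theorem 1

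We first consider Track$(L)$ running alone. Let $J$ be a calm interval that begins with its first round and has $|J|\le L$. Put $p_{i,t}(I)=\Pr\{v_i^{(t)}\in I\}$. For given $i,I,t$, let $\bar p_m$ be the average of $p_{i,s}(I)$ over the $m$ rounds $s$ that define $Y_m$.

**Definition 5 (Counts are accurate).** Let $\mathcal N$ be the event that $|\sqrt{Y_m}-\sqrt{\bar p_m}|\le\sqrt{\iota/m}$ for all $i,I,t,m$, and that the same inequality holds when $Y_m$ and $\bar p_m$ are each summed over all bidders.

The first lemma shows that, apart from the largest individual error, only the signed sum of the bidders' errors affects revenue. This lets their sampling errors cancel.

**Lemma 1.** *For $q,q'\in[0,1]^n$ and $j\in\{1,2\}$,*
$$|\Phi_j(q')-\Phi_j(q)|\le\frac{C\|q'-q\|}{\max\{1,\sum_iq_i\}}.$$

With $N=N_t(I)$, we split each error as
$$\hat p_{i,t}(I)-p_{i,t}(I)=\xi_{i,t}(I)+z_{i,t}(I),\qquad\text{where }\xi_{i,t}(I)=Y_N-\bar p_N.\tag{2}$$
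The terms $\xi$ are sampling noise. The terms $z$ need not cancel, but they vanish for bidders who do not switch. Let $\mathrm{osc}_i(I)=\max_{s\in J}p_{i,s}(I)-\min_{s\in J}p_{i,s}(I)$. Let $\Sigma_i$ be the set of rounds of $J$, other than the first, in which $i$ switches.

**Lemma 2.** *On $\mathcal N$, for every $t\in J$ after the first $K$ rounds,*
$$|z_{i,t}(I)|\le C\,\mathrm{osc}_i(I)\qquad\text{and}\qquad z_{i,t}(I)^2\le C\iota\sum_{s\in\Sigma_i,\ s\le t}\frac{p_{i,s-1}(I)+p_{i,s}(I)}{1+N_t(I)-N_s(I)}.$$

Summed over rounds and bins, with a suitable normalization, the squared terms of bidder $i$ total $\tilde O(W_i(J))$. The triangle inequality over bidders then gives $\sum_i\sqrt{W_i(J)}$, which explains Definition 4. Define
$$e_t(x)=\max_{y\in\mathcal X,\ y\ge x}|\hat R_t(y)-\tilde R_t(y)|.$$

**Lemma 3.** *On $\mathcal N$, we have $\sum_te_t(r_t)^2\le C\iota^5$, where $t$ ranges over $J$ without its first $K$ rounds.*

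Lemma 3 controls only the prices at or above the proposed reserve. Step 3 of Track goes low enough, often enough, to control the error at the optimal price as well.

**Lemma 4.** *With probability at least $1-(nT)^{-10}$, Track$(L)$ satisfies $\sum_{t\in J}g_t(r_t)\le\theta\sqrt L$.*

Now fix a partition of $[1,T]$ into $M$ calm intervals, which we call *pieces*. A copy receives few strikes in the piece where it starts. Later, it cannot accumulate much regret without being struck by shorter copies.

**Lemma 5.** *With probability at least $1-1/T$, the following holds for every run $k$. If the rounds played in the run meet $M_k$ pieces, the sum of $g_t(r_t)$ over these rounds is at most $C\theta\iota^2\sqrt{M_kL_k}$. If the root is stopped by strikes, then $M_k\ge2$.*

Summing over runs gives $\tilde O(\sqrt{MT})$. It remains to count the pieces, which we do by a greedy argument as in [5].

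**Lemma 6.** $M\le\min\{\mathcal S,\ 1+2\mathcal W,\ 1+2\,\mathcal U^{2/3}T^{1/3}\}$.

### 4.2 Proof Sketch of Theorem 2

In case (a), we have $\mathcal W=O(S/\sqrt n)$ and $\mathcal U=O(S/n)$. In case (b), the bidders are exchangeable and their shares sum to at most $1+\ln n$. The same bounds therefore hold in expectation, up to logarithmic factors.

## 5 Lower Bounds With and Without Bidder Identities

Formally, an algorithm is anonymous if its reserves depend only on its own randomness and on the multiset of bids in each past round. The next theorem holds even if the algorithm knows $S$ and all $n$ values are reported in every round.

**Theorem 3.** *Let $n\ge2$ and $1\le S\le T$. For every algorithm, there is an instance with all shares at most $2/n$ and at most $S$ switches, no two in the same round, on which*
$$\mathrm{Reg}=\Omega\Big(\sqrt T+\min\big\{n^{-1/4}\sqrt{ST},\ (S/n)^{1/3}T^{2/3}\big\}\Big).$$
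*For every anonymous algorithm, there is such an instance on which*
$$\mathrm{Reg}=\Omega\Big(\sqrt T+\min\big\{\sqrt{ST},\ (S/n)^{1/3}T^{2/3}\big\}\Big).$$

The first bound matches Theorem 2(a). It also shows that the square root in the definition of $\mathcal W$ cannot be replaced by a higher power.

For $\sqrt n\le S\le T/n^2$, the second bound is $\Omega(\sqrt{ST})$, which the anonymous algorithm of [19] attains up to logarithms. In this range, identities improve the minimax regret by a factor $\tilde\Theta(n^{1/4})$.

The construction starts from a market in which two reserves tie. In each time segment, $k$ randomly chosen bidders move slightly in a common direction and break the tie. Against an anonymous seller, the change only has to be invisible in the aggregate, so a single bidder can carry it when segments are long. Against a general seller, it must also be invisible in each individual record. We achieve this by taking $k\ge\sqrt n$.

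## 6 Conclusion and Further Work

We have determined, up to logarithmic factors, the regret of reserve pricing when $n$ independent bidders of comparable share change individually. The optimal algorithm needs no knowledge of the changes, but it must use identities, although it offers everyone the same reserve.

Two questions remain. First, our estimate of the revenue curve relies on independence. For correlated values, one can say that only bidder $i$ changes if the joint law of the others is preserved, and we do not know the optimal rate in that model. Second, our bound carries a factor $\ln^{7.5}(nT)$, which we have not tried to optimize.

## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[2] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

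[3] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

[4] N. Cesa-Bianchi, C. Gentile and Y. Mansour. Regret minimization for reserve prices in second-price auctions. *IEEE Transactions on Information Theory*, 61(1), 2015.

[5] Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*, 2019.

[6] Y. Chen, T. Wang and R. Samworth. High-dimensional, multiscale online changepoint detection. arXiv:2003.03668.

[7] O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45(3), 2017.

[8] L. Croissant, M. Abeille and C. Calauzènes. Real-time optimisation for online learning in auctions. *ICML*, 2020.

[9] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

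[10] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1), 1975.

[11] T. Gafni, G. Iyengar and A. Zeevi. The cost of learning under multiple change points. arXiv:2602.11406.

[12] Z. Hu, X. Fan, Y. Yao, J. Zhang and Z. Zhou. Learning to bid in non-stationary repeated first-price auctions. arXiv:2501.13358.

[13] F. Jiang and Z. Zhao. On non-stationary dynamic pricing: Adaptivity and optimality. arXiv:2607.24115.

[14] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35(3), 1990.

[15] T. Lykouris, V. Syrgkanis and É. Tardos. Learning and efficiency in games with dynamic population. *SODA*, 2016.

[16] J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.

[17] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

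[18] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

[19] H. Zhao and W. Chen. Online second price auction with semi-bandit feedback under the non-stationary setting. arXiv:1911.05949.

[20] H. Zhao and W. Chen. Stochastic one-sided full-information bandit. arXiv:1906.08656.

## Appendix A. Proof of Theorem 1

All horizons are less than $4T$. Hence the number of levels of bins, the number of block lengths, and $1+\ln L$ are each at most $\iota$. We use one concentration bound throughout.

**Lemma 7.** *Let $X_1,\dots,X_H\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$. Let $X=\sum_jX_j$ and $\bar X=\sum_j\mathbb E[X_j\mid\mathcal F_{j-1}]$. With probability at least $1-2He^{-\iota/9}$, we have $|\sqrt X-\sqrt{\bar X}|\le\sqrt\iota$, and hence*
$$X\le2\bar X+2\iota,\qquad\bar X\le2X+2\iota,\qquad|X-\bar X|\le2\sqrt{\iota\bar X}+\iota.$$

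*Proof.* Let $\lambda=\iota/9\ge1$. The conditional variances sum to at most $\bar X$, so Freedman's inequality [10] gives
$$\Pr\{|X-\bar X|\ge\sqrt{2b\lambda}+\lambda,\ \bar X\le b\}\le2e^{-\lambda}.$$
Take a union bound over $b=1,\dots,H$. Outside these events,
$$|X-\bar X|\le\sqrt{2(\bar X+1)\lambda}+\lambda\le\sqrt{2\bar X\lambda}+3\lambda.$$
Suppose $d=|\sqrt X-\sqrt{\bar X}|>0$. Dividing by $\sqrt X+\sqrt{\bar X}\ge\max\{d,\sqrt{\bar X}\}$ gives $d\le\sqrt{2\lambda}+3\lambda/d$. Therefore $d\le3\sqrt\lambda$. ∎

We apply Lemma 7 to polynomially many sequences, each of length polynomial in $nT$. For large $C_0$, the failure probabilities sum to less than any fixed inverse power of $nT$.

In particular, $\mathcal N$ holds with such probability. To see this, fix $I$ and $a\le b$. Whether round $s$ is among the $a$-th through $b$-th observations of $I$ is decided before its values are drawn. Apply Lemma 7 to the indicator of this event times $\mathbb I\{v_i^{(s)}\in I\}$. For the sum over bidders, reveal the $n$ independent values of each round one after another.

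### A.1 Regret on a Calm Interval

Fix $J$ as in Section 4.1. Write $W_i=W_i(J)$, $U_i=U_i(J)$ and $\bar Q(x)=\max_{t\in J}Q_t(x)$. The function $\bar Q$ is non-increasing and at least 1. With $\mathcal H=\{i:\sqrt{W_i}\le\sqrt{|J|}\,U_i\}$, calmness says that
$$\sum_{i\in\mathcal H}\sqrt{W_i}+\sqrt{|J|}\sum_{i\notin\mathcal H}U_i\le\frac12.\tag{3}$$

**Lemma 8.** *Let $t\in J$.*

*(a) $Q_t(x)\ge\bar Q(x)/2$ for all $x\in(0,1]$.*

*(b) $\mathrm{osc}_i(I)\le2U_i\bar Q(x_I)$.*

*(c) If $I$ ranges over one level, then*
$$\sum_I\frac{p_{i,t}(I)}{\bar Q(x_I)^2}\le2w_{i,t}\qquad\text{and}\qquad\sum_I\frac{\sum_ip_{i,t}(I)}{\bar Q(x_I)^2}\le2.$$

*Proof.* Over $J$, the quantity $q_{i,t}(x)$ varies by at most $U_i\bar Q(x)$. This gives (b), since $p_{i,t}(I)$ is the difference of the values of $q_{i,t}$ at the endpoints of $I$.

For $i\in\mathcal H$, we have $U_i\le W_i\le\sqrt{W_i}$. So (3) implies $\sum_iU_i\le1/2$. Hence $Q_t(x)$ varies by at most $\bar Q(x)/2$, which gives (a).

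For (c), let $\nu$ be a measure on $[0,1]$ with $\nu[x,1]\le w\bar Q(x)$ for all $x>0$. We may assume $w>0$. Associate with $I$ the range $(\nu[x_I,1]-\nu(I),\ \nu[x_I,1]]$. These ranges are disjoint, and $\bar Q(x_I)\ge\max\{1,a/w\}$ for every $a$ in the range of $I$. Thus
$$\sum_I\frac{\nu(I)}{\bar Q(x_I)^2}\le\int_0^\infty\frac{da}{\max\{1,a/w\}^2}=2w.$$
Take $(\nu,w)=(\mathcal D_{i,t},w_{i,t})$ and $(\nu,w)=(\sum_i\mathcal D_{i,t},1)$. ∎

**Proof of Lemma 1.** Let $Z=\sum_iZ_i$ be a sum of independent Bernoulli variables, and let $\mu=\mathbb EZ$. At the vector of their means,
$$\partial_i\Phi_j=\Pr\{Z-Z_i=j-1\}=\Pr\{Z=j-1\}-\Pr\{Z_i=1,Z=j-1\}+\Pr\{Z_i=1,Z=j\}.$$
The first term does not depend on $i$, and $\sum_i\Pr\{Z_i=1,Z=l\}=l\Pr\{Z=l\}$. So for $j\le2$ and $z\in\mathbb R^n$,
$$|\nabla\Phi_j\cdot z|\le2\Pr\{Z\le2\}\,\|z\|\le8\,\mathbb E[2^{-Z}]\,\|z\|\le8e^{-\mu/2}\|z\|.$$
Let $Q=\max\{1,\sum_iq_i\}$. If $\|q'-q\|\ge Q/2$, the lemma is trivial. Otherwise $\mu\ge Q/2-1$ along the segment from $q$ to $q'$, so $e^{-\mu/2}\le C/Q$ there. Integrating along the segment proves the lemma. ∎

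**Proof of Lemma 2.** We drop $i$ and $I$ from the notation. Let $s_1>\dots>s_N$ be the rounds before $t$ in which the bin was observed. Let $p_m^+$ and $p_m^-$ be the maximum and minimum of $p_s$ over $s\in[s_m,t]$, and put
$$o_m=\sqrt{p_m^+}-\sqrt{p_m^-},\qquad d_m=\sqrt{p_m^+}\,\min\{o_m,\sqrt{\iota/m}\}.$$
Let $m^*$ be the largest $m\le N$ with $o_m\le\sqrt{\iota/m}$. It exists because $m=1$ qualifies. For $m\le m^*$, the event $\mathcal N$ gives
$$\big|\sqrt{Y_{m^*}}-\sqrt{Y_m}\big|\le\sqrt{\iota/m^*}+o_{m^*}+\sqrt{\iota/m}\le3\sqrt{\iota/m}.$$
So $\hat m\ge m^*$, and therefore
$$\big|\sqrt{\hat p_t}-\sqrt{p_t}\big|\le3\sqrt{\iota/m^*}+\sqrt{\iota/m^*}+o_{m^*}\le5\sqrt{\iota/m^*}.\tag{4}$$

We claim that $|z_t|\le C\max_md_m$. If $m^*=N$, then $\hat p_t=Y_N$, and so
$$|z_t|=|\bar p_N-p_t|\le p_N^+-p_N^-\le2d_N.$$
Suppose that $m^*<N$. Every $m>m^*$ has $\iota/m<o_m^2\le p_m^+$, so $d_m=\sqrt{\iota p_m^+/m}\ge\iota/m$. By (4) and $\mathcal N$,
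$$|\hat p_t-p_t|\le10\sqrt{\frac{\iota p_t}{m^*}}+\frac{25\iota}{m^*}\le Cd_{m^*+1},\qquad|Y_N-\bar p_N|\le2\sqrt{\frac{\iota\bar p_N}N}+\frac\iota N\le3d_N.$$
The claim now follows from (2).

The first inequality of the lemma holds because $d_m\le p_m^+-p_m^-\le\mathrm{osc}$. For the second, suppose $d_m>0$. Then $p_s$ is not constant on $[s_m,t]$, so some switch $s\in(s_m,t]$ has $p_m^+\in\{p_{s-1},p_s\}$. At most $m-1$ observations fall in $[s,t)$. Hence
$$d_m^2\le\frac{\iota p_m^+}m\le\frac{\iota(p_{s-1}+p_s)}{1+N_t-N_s}.\qquad∎$$

**Proof of Lemma 3.** For a real array $a_t(I)$, define the seminorm
$$\langle a\rangle=\Big(\sum_t\ \max_{I:\,x_I\ge r_t}\frac{a_t(I)^2}{\bar Q(x_I)^2}\Big)^{1/2},$$
where $t$ ranges as in the lemma.

The coefficients in (1) sum to 1, and taking a nearest point of $[0,1]^n$ at most doubles the distance to $q_t(y)$. So Lemmas 1 and 8(a) give
$$e_t(r_t)\le C\max_{y\ge r_t}\sum_{I\in\mathcal I(y)}\frac{\|\hat p_t(I)-p_t(I)\|}{\bar Q(y)}\le C\iota\max_{I:\,x_I\ge r_t}\frac{\|\hat p_t(I)-p_t(I)\|}{\bar Q(x_I)}.$$
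By (2) and $\|z\|\le2\sum_i|z_i|$,
$$\Big(\sum_te_t(r_t)^2\Big)^{1/2}\le C\iota\Big(\big\langle\|\xi\|\big\rangle+\sum_i\langle z_i\rangle\Big).\tag{5}$$
Below, we may bound the maximum in $\langle\cdot\rangle$ by the sum over the observed bins. For a fixed bin, $N_t(I)$ takes distinct values in $[K,L)$ on the rounds in which it is observed.

*Part 1: the terms $z_i$.* Put $\pi_i(I)=\sum_{s\in\Sigma_i}(p_{i,s-1}(I)+p_{i,s}(I))$. By Lemma 8(c), the sum of $\pi_i(I)/\bar Q(x_I)^2$ over one level is at most $4W_i$. The second bound of Lemma 2 and a harmonic sum give
$$\langle z_i\rangle^2\le C\iota^2\sum_I\frac{\pi_i(I)}{\bar Q(x_I)^2}\le C\iota^3W_i.$$
The first bound of Lemma 2 and Lemma 8(b) give $\langle z_i\rangle\le C\sqrt{|J|}\,U_i$. By (3), we conclude that $\sum_i\langle z_i\rangle\le C\iota^{3/2}$.

*Part 2: the noise.* Let $t_0$ be the first round of $J$. Then $\sum_i\bar p_{i,N}\le\Lambda(I)+\Lambda'(I)$, where
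$$\Lambda(I)=\sum_ip_{i,t_0}(I)+\sum_{i\in\mathcal H}\pi_i(I),\qquad\Lambda'(I)=\sum_{i\notin\mathcal H}\mathrm{osc}_i(I).$$
On $\mathcal N$, both $|\sum_i\xi_{i,t}(I)|$ and $\max_i|\xi_{i,t}(I)|$ are at most $2\sqrt{\iota(\Lambda+\Lambda')/N}+\iota/N$. Since $2\sqrt{\iota\Lambda'/N}\le\Lambda'+\iota/N$,
$$\|\xi_t(I)\|\le4\sqrt{\frac{\iota\Lambda(I)}{N_t(I)}}+2\Lambda'(I)+\frac{4\iota}{N_t(I)}.$$
We bound the squared seminorm of each term.

- By Lemma 8(c) and (3), the sum of $\Lambda(I)/\bar Q(x_I)^2$ over one level is at most $2+4\sum_{i\in\mathcal H}W_i\le3$. So the first term contributes at most $C\iota^3$.
- By Lemma 8(b) and (3), $\Lambda'(I)\le\bar Q(x_I)/\sqrt{|J|}$. So the second term contributes at most $C$.
- There are fewer than $2K$ bins, and $\sum_{N\ge K}N^{-2}\le2/K$. So the third term contributes at most $C\iota^2$.

Thus $\langle\|\xi\|\rangle\le C\iota^{3/2}$, and (5) proves the lemma. ∎

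**Proof of Lemma 4.** Rounding a reserve down to $\mathcal X$ loses at most $\varepsilon$ in revenue. So does raising a reserve in $[0,\varepsilon)$ to $\varepsilon$, since any lost sale paid less than $\varepsilon$. Also, $0\le R_t-\tilde R_t\le\varepsilon$ on $\mathcal X$, because (1) rounds the second-highest value down to the grid.

Fix $t\in J$ after the first $K$ rounds, and let $x^*$ maximize $\tilde R_t$. Then
$$g_t(r_t)\le2\varepsilon+\tilde R_t(x^*)-\tilde R_t(r_t)\le2\varepsilon+\big(e_t(x^*)-\Delta_t(x^*)\big)+\Delta_t(r_t)+e_t(r_t).\tag{6}$$
Let $\mathbb E_t$ denote expectation over $\zeta_t$ given the past. Put $V_t=\mathbb E_t[e_t(r_t)^2]$ and $\beta=\max\{\varepsilon,\Delta_t(x^*)\}$.

We have $r_t\le x^*$ with probability at least $\varepsilon/\beta$, and $e_t$ is non-increasing. So $V_t\ge(\varepsilon/\beta)e_t(x^*)^2$, and
$$e_t(x^*)\le\beta+\frac{e_t(x^*)^2}{4\beta}\le\Delta_t(x^*)+\varepsilon+\frac{V_t}{4\varepsilon}.$$
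Moreover,
$$\mathbb E_te_t(r_t)\le\varepsilon+\frac{V_t}{4\varepsilon},\qquad\mathbb E_t\Delta_t(r_t)\le\mathbb E\min\{1,\varepsilon/\zeta_t\}=\varepsilon(1+\ln K).$$
Substituting in (6) gives
$$\mathbb E_tg_t(r_t)\le(5+\ln K)\varepsilon+\frac{V_t}{2\varepsilon}.$$

Both $e_t(r_t)^2$ and $g_t(r_t)$ lie in $[0,1]$. Lemmas 7 and 3 give $\sum_tV_t\le C\iota^5$. Another application of Lemma 7 gives
$$\sum_{t\in J}g_t(r_t)\le K+C\iota L\varepsilon+C\iota^5/\varepsilon+2\iota\le C\iota^5\sqrt L.$$
This is at most $\theta\sqrt L$ when $C_1$ is large. ∎

### A.2 Regret on the Whole Horizon

**Proof of Lemma 5.** Condition on the history before run $k$, and write $L=L_k$. We ignore blocks that start after round $T$. Call a block *safe* if it lies in one piece, and *crossing* otherwise. Let $J_B$ be the intersection of $B$ with the piece in which it starts. This is a calm interval.

For every block $B$, active or not, let $r_t^B$ be the proposals that its copy would make if it ran alone until the end of $B$ or round $T$. They depend only on the values and on that copy's coins, so they are independent of the choice of active blocks. While the copy is live, they are its actual proposals. For $P\subseteq B\cap[1,T]$, put
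$$G(B,P)=\sum_{t\in P}g_t(r_t^B)\ge0.$$

By Lemmas 4 and 7, we may assume the following for all blocks $B$ and all blocks $P\subseteq B\cap[1,T]$.

1. $G(B,J_B)\le\theta\sqrt{|B|}$.
2. The virtual revenue of $B$ over $P$ differs from $\sum_{t\in P}R_t(r_t^B)$ by at most $3\iota\sqrt{|P|}\le\frac12\theta\sqrt{|P|}$.

The difference tested in Step 3 is then within $\theta\sqrt{|P|}$ of $G(B,P)-G(P,P)$.

Now also condition on all values and on the coins of all copies. For a family $\mathcal B$ of blocks determined by them, let $A(\mathcal B)$ be its number of active blocks, and let $\bar A(\mathcal B)=\sum_{P\in\mathcal B}\sqrt{|P|/L}$. Lemma 7 lets us assume
$$A(\mathcal B)\le2\bar A(\mathcal B)+2\iota,\qquad\bar A(\mathcal B)\le2A(\mathcal B)+2\iota\tag{7}$$
for each family used below. When a family depends on a cutoff round, we include every possible cutoff, so there are $O(T^2)$ families. There are at most $T$ runs, each with fewer than $8T$ blocks. Hence all these assumptions hold together with probability at least $1-1/T$.

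*Part 1: no copy $B$ is stopped by strikes during $J_B$.* A block $P$ can strike $B$ only if $G(B,P)>\theta\sqrt{|P|}$. By property 1, at most $\sqrt{L/\ell}$ blocks $P\subseteq J_B$ of length $\ell$ satisfy this inequality. The family of these blocks, over all lengths, has $\bar A\le\iota$. By (7), $B$ receives at most $4\iota$ strikes during $J_B$. Applied to the root, this proves the last assertion of the lemma.

*Part 2: safe blocks.* The announced reserve is always the proposal of a live copy, and $g_t\ge0$. So it suffices to sum the regrets of the copies over their live periods. By (7), at most $2\sqrt{L/\ell}+2\iota$ blocks of length $\ell$ are active. Each safe one contributes at most $\theta\sqrt\ell$. In total, the safe blocks contribute at most $C\theta\iota\sqrt L$.

*Part 3: crossing blocks.* Let $\mathcal C$ be the family of crossing blocks that start by the last round played in the run. Each of them contains the last round of the piece in which it starts. So at most $\min\{M_k,L/\ell\}\le\sqrt{M_kL/\ell}$ of them have length $\ell$. With (7), this gives
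$$\sum_{P\in\mathcal C}\sqrt{|P|}\le\iota\sqrt{M_kL},\qquad A(\mathcal C)\le4\iota\sqrt{M_k}.\tag{8}$$

Fix an active $B\in\mathcal C$. Let $E$ be its live period, and let $\tau$ be the last round of $E$. Call a safe block $P\subseteq E$ a *witness* if $G(B,P)>4\theta\sqrt{|P|}$.

An active witness is live in its last round, by Part 1. It also has $G(P,P)\le\theta\sqrt{|P|}$, so it strikes $B$. The copy $B$ receives fewer than $5\iota$ strikes in the rounds before $\tau$, and at most $\iota$ in round $\tau$. By (7),
$$\sum_{P\text{ witness}}\sqrt{|P|}\le14\iota\sqrt L.\tag{9}$$

Call a block $P\subseteq E$ *fine* if it is safe and is not a witness. Single rounds are fine, so the maximal fine blocks partition $E$. The block $B$ is not fine, so the parent of a maximal fine block is contained in $B$. This parent is a witness, or belongs to $\mathcal C$, or extends beyond $E$. Parents of the last kind contain $\tau$, so the square roots of their lengths sum to at most $4\sqrt L$. Each parent has two children, and so (9) gives
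$$G(B,E)\le8\theta\Big(14\iota\sqrt L+4\sqrt L+\sum_{P\in\mathcal C,\ P\subseteq B}\sqrt{|P|}\Big).$$
Sum this over the active $B\in\mathcal C$. Each $P$ lies in at most $\iota$ blocks, so (8) bounds the total by $C\theta\iota^2\sqrt{M_kL}$. ∎

**Proof of Lemma 6.** Stationary segments are calm, so $M\le\mathcal S$.

For the other bounds, cut $[1,T]$ from left to right into longest possible calm intervals $J_1,\dots,J_m$. For $j<m$, let $J_j^+$ be $J_j$ together with the next round. It is not calm. No switch is counted in two of the intervals $J_j^+$.

Since $\sum_i\sqrt{W_i(J_j^+)}>1/2$, the switches counted in $J_j^+$ contribute more than $1/2$ to $\mathcal W$. So $m-1\le2\mathcal W$.

Also, $y_j=\sum_iU_i(J_j^+)$ satisfies $\sqrt{2|J_j|}\,y_j>1/2$, which means $1<2y_j^{2/3}|J_j|^{1/3}$. Summing over $j<m$ and applying Hölder's inequality gives $m-1\le2\,\mathcal U^{2/3}T^{1/3}$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 5, and let $\kappa\le T$ be the number of runs. The runs are disjoint, so $\sum_k(M_k-1)\le M-1$. In particular, at most $M-1$ roots are stopped by strikes.

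Every other run, except possibly the last, has length at least $2T/\kappa$, so there are at most $\kappa/2$ such runs. Thus $\kappa\le M+\kappa/2$. It follows that $\kappa\le2M$ and $\sum_kM_k\le3M$. Also, $\sum_kL_k\le4T(1+\ln T)$. By the Cauchy–Schwarz inequality,
$$\sum_{t=1}^Tg_t(r_t)\le C\theta\iota^2\sum_k\sqrt{M_kL_k}\le C\theta\iota^{5/2}\sqrt{MT}.$$
The failure event adds at most 1 to the expectation. Lemma 6 gives the stated consequences. ∎

## Appendix B. Proof of Theorem 2

In case (a), every switch has $u_{i,t}\le\omega_{i,t}=O(1/n)$. So $\mathcal W=O(S/\sqrt n)$ and $\mathcal U=O(S/n)$, and Theorem 1 applies.

For case (b), we first bound the sum of the shares in any market. Since $Q_t$ is non-increasing,
$$w_{i,t}\le\int_{(0,1]}\frac{\mathcal D_{i,t}(dy)}{Q_t(y)}.$$
Let $\nu=\sum_i\mathcal D_{i,t}$, which has mass $n$. Then
$$\sum_iw_{i,t}\le\int_{(0,1]}\frac{\nu(dy)}{\max\{1,\nu[y,1]\}}\le\int_0^n\frac{da}{\max\{1,a\}}=1+\ln n.$$

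In each round, the $n$ current distributions are independent draws from the population. By symmetry, $\mathbb Ew_{i,t}\le(1+\ln n)/n$. So $\mathbb E\omega_{i,t}\le2(1+\ln n)/n$ at each of the $S$ replacements. Hence $\mathbb E\,\mathcal U=\tilde O(S/n)$ and, by Jensen's inequality, $\mathbb E\mathcal W=\tilde O(S/\sqrt n)$. Apply Theorem 1 conditionally on the draws, and use Jensen's inequality once more. ∎

## Appendix C. Proof of Theorem 3 (Lower Bound)

*Part 1: the distributions.* Values lie in $\{0,a,1\}$. For $\sigma\in\{-1,0,1\}$ and $\eta\in(0,1]$, let
$$f_\sigma(1)=\frac1{2n},\qquad f_\sigma(a)=\frac{1+\sigma\eta}{2n},$$
with the remaining mass at 0. In any market made of these distributions, all shares are at most $3/(2n)$. For $\sigma=\pm1$,
$$\chi:=\chi^2(f_\sigma\|f_0)=\frac{\eta^2}{4n^2}\Big(2n+\frac n{n-1}\Big)\le\frac{\eta^2}n.$$

Suppose first that all bidders have distribution $f_0$. Let $\alpha_j$ be the probability that at least $j$ values equal 1, and let $\alpha=1-(1-1/n)^n$ be the probability that some value is positive. Then $\alpha_2<\alpha_1<\alpha$, and
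$$R(1)=\alpha_1,\qquad R(a)=a\alpha+(1-a)\alpha_2.$$
Choose $a=(\alpha_1-\alpha_2)/(\alpha-\alpha_2)$, so that $R(a)=R(1)$. We have
$$1>a\ge\alpha_1-\alpha_2=\tfrac12\big(1-\tfrac1{2n}\big)^{n-1}\ge\tfrac14.$$

Now give $k$ bidders the distribution $f_\sigma$ with $\sigma=\pm1$. Put $\gamma=\eta/(2n-2)$, so that $k\gamma\le1$. Then
$$\sigma\big(R(a)-R(1)\big)=a\Big(1-\frac1n\Big)^n\,\big|1-(1-\sigma\gamma)^k\big|\ge\frac1{16}\cdot\frac{k\gamma}2\ge\frac{k\eta}{64n}.\tag{10}$$
The function $R$ is non-decreasing on $[0,a]$ and on $(a,1]$. So a reserve above $a$ when $\sigma=1$, or at most $a$ when $\sigma=-1$, has regret at least $k\eta/(64n)$. We call such a reserve *wrong*.

We use the following testing bound. Let $\sigma$ be uniform on $\{\pm1\}$, and suppose the laws $P_{\pm1}$ of the data satisfy
$$1+\chi^2(P_\sigma\|P_0)\le e^{1/4}\tag{11}$$
for a common $P_0$. Their total variation distance is then at most $\sqrt{e^{1/4}-1}<3/5$. So any reserve computed from the data is wrong with probability at least $1/5$. Below, $P_0$ is the law of the data when everyone has distribution $f_0$.

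*Part 2: the term $\sqrt T$.* Give all bidders $f_\sigma$ in all rounds, with $\eta=1/(4\sqrt T)$. Then $(1+\chi)^{nT}\le e^{1/16}$, so (11) holds. By (10) with $k=n$, the regret is $\Omega(\sqrt T)$.

*Part 3: the switching instance.* Let $k_0=\sqrt n$ for general algorithms and $k_0=1$ for anonymous algorithms. Set
$$k=\Big\lceil\max\big\{k_0,\ (n^2S/T)^{1/3}\big\}\Big\rceil,\qquad L=\Big\lceil\frac{4kT}S\Big\rceil,\qquad\eta=\frac n{4k\sqrt L}.$$
Since $S\le T$, we have $k\le n$ and $4k\le L\le5kT/S$. Since $k^2L\ge4n^2$, we have $\eta\le1$. Moreover,
$$L\chi\le\frac n{16k^2},\qquad\frac T{\sqrt L}\ge\sqrt{\frac{ST}{5k}}=\Omega\Big(\min\big\{\sqrt{ST/k_0},\ (S/n)^{1/3}T^{2/3}\big\}\Big).\tag{12}$$
It therefore suffices to prove the lower bound $\Omega(T/\sqrt L)$. If $L>T$, this follows from Part 2, so assume $L\le T$.

Fix $k$ disjoint groups of bidders, each of size $h=\lfloor n/k\rfloor\ge n/(2k)$. Take $\lfloor T/L\rfloor$ consecutive segments of length $L$. Independently for each segment, draw a uniform sign $\sigma$ and a uniform member of each group. The member of group $j$ moves from $f_0$ to $f_\sigma$ in round $j+1$ of the segment, and moves back in round $L-k+j$. All other distributions are $f_0$.

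There are at most $2kT/L\le S$ switches, no two in the same round. All $k$ chosen bidders have distribution $f_\sigma$ in $L-2k\ge L/2$ rounds of each segment, and hence in at least $T/4$ rounds overall. Earlier segments are independent of the current one. If the data of one segment satisfy (11), then (10) shows that the expected regret is at least
$$\frac T4\cdot\frac15\cdot\frac{k\eta}{64n}=\Omega\Big(\frac T{\sqrt L}\Big),$$
and some fixed choice of signs and members attains this bound. It remains to verify (11).

*Part 4: general algorithms.* Given $\sigma$, the groups are independent. The likelihood ratio of one group is the average of $h$ likelihood ratios, one for each possible member. Under $P_0$, these are independent, with mean 1 and second moment at most $(1+\chi)^L$. Since $k\ge\sqrt n$, (12) gives $L\chi\le1/16$. Therefore
$$1+\chi^2(P_\sigma\|P_0)\le\Big(1+\frac{e^{L\chi}-1}h\Big)^k\le\exp\Big(\frac{2kL\chi}h\Big)\le\exp\Big(\frac{4k^2L\chi}n\Big)\le e^{1/4}.$$

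*Part 5: anonymous algorithms.* Given $\sigma$ and the chosen members, the multisets of values in different rounds are independent, and their laws do not depend on which members were chosen. Their joint law is therefore unchanged if the members are redrawn in every round. Apply the computation of Part 4 to each round of this modified process. Discarding identities cannot increase the $\chi^2$ divergence, so (12) gives
$$1+\chi^2(P_\sigma\|P_0)\le\Big(1+\frac\chi h\Big)^{kL}\le\exp\Big(\frac{2k^2L\chi}n\Big)\le e^{1/8}.$$
This step does not require $k\ge\sqrt n$, so (11) holds with $k_0=1$. ∎
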